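# A short proof of barren plateaus from learning scramblers with local cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcia, Zhao, Bu and Jaffe proved that a matrix product state trained with a local cost function meets a barren plateau when its target is a random unitary. Their proof rests on a diagrammatic evaluation of the gradient variance in six cases. We prove their no-go theorem with a triangle inequality and a count of Pauli strings. The argument takes no average over the ansatz, so it bounds the gradient on the entire parameter space at once. We also give a short proof of their variance estimate for general local observables, including its tightness. The barren plateaus that they observed numerically for the cross-entropy, and conjectured for circuit architectures, follow as well.

## 1 Introduction

A quantum machine learning model has a barren plateau when the gradient of its cost function is, with high probability, exponentially small in the system size [1]. Local cost functions can prevent this in shallow circuits [2] and in matrix product states (MPS) [3]. A barren plateau can also be caused by the target of the training. Holmes et al. [4] showed that one appears for every unitary ansatz when the task is to learn a scrambler.

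Garcia, Zhao, Bu and Jaffe [5] showed that the obstruction remains when a periodic MPS is trained on a single-qubit marginal of a random unitary. They first compute the gradient variance of an arbitrary local cost function (Theorem 1 of [5]), and then average over the target to obtain their main result (Theorem 2 of [5]). The first step applies the Weingarten calculus at every site and sums the resulting permutation diagrams, as in [3, 6]. It has six cases, according to the site of the derivative and the parts of the differentiated unitary that form designs. For open boundary conditions, Barthel and Miao [7] later avoided such cases by passing to Riemannian gradients and diagonalizing a two-copy channel.

How much of this computation does the no-go theorem need? We show that it needs none of it. The cost function is a product of two factors. One depends only on the target and is exponentially small. The other depends only on the MPS, and its derivatives are bounded because a periodic MPS of bond dimension $D$ is a sum of $D$ vectors of norm at most one. This proves Theorem 2, and the complete argument is in appendices A and C.

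We also recover the general variance estimate as Theorem 1, although our proof of Theorem 2 does not use it. The additional ingredient is that each random site contracts traceless matrices in mean square. One argument covers all six cases. Both theorems carry the same numbers as in [5].

Our tools are standard. The idea of drawing the barren plateau from the target alone is due to Holmes et al. [4]. The description of an MPS by an ancilla that visits the sites in turn is due to Schön et al. [8]. The contraction rate $\eta$ below appears in [5–7], and channels on the bond space are used for gradients in [7]. The orthogonality relation of appendix F also underlies the variance formulas of [9, 10]. Finding Pauli second moments from symmetry and purity is a familiar device; see, for example, [11].

## 2 Main results

### 2.1 MPS architecture

We work with the model of [5]. On $n\ge2$ qudits of dimension $d\ge 2$, the unitarily embedded MPS of bond dimension $D$ is

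$$
|\psi(\boldsymbol\theta)\rangle=\sum_{s_1,\dots,s_n}\mathrm{Tr}\{A_n^{s_n}\cdots A_1^{s_1}\}\,|s_1\cdots s_n\rangle,
\qquad A_i^s=(I_D\otimes\langle s|)\,U_i\,(I_D\otimes|0\rangle). \tag{2.1}
$$

Here $U_i=U_i^{(L)}\cdots U_i^{(1)}$ acts on $\mathbb C^D\otimes\mathbb C^d$, and $U_i^{(k)}=\exp(-\mathrm i\theta_i^{(k)}G_i^{(k)})$. The generators are Hermitian, with $\|G_i^{(k)}\|_\infty\le g$. The numbers $D,d,g$ and the generators do not depend on $n$. The vector (2.1) is not exactly normalized.

For a Hermitian single-qudit operator $O$, let $O_m$ denote its action on site $m$. The local cost function is

$$
C_O=\langle\psi(\boldsymbol\theta)|O_m|\psi(\boldsymbol\theta)\rangle. \tag{2.2}
$$

We write $\partial_i^{(k)}=\partial/\partial\theta_i^{(k)}$. The following deterministic bound is all that the no-go theorem needs from the architecture.

**Lemma 1.** *For all $\boldsymbol\theta$, $i$, $k$ and $m$,*

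$$
|\partial_i^{(k)}C_O|\le 2gD^2\|O\|_\infty. \tag{2.3}
$$

For the variance of a general local cost function, we use the random initialization of [5, section 2.1 and appendix A]:

- **(R1)** The parameters are independent, and each $U_i$ is a unitary 2-design.
- **(R2)** For each $i$ and $k$, at least one of $U_+=U_i^{(k)}\cdots U_i^{(1)}$ and $U_-=U_i^{(L)}\cdots U_i^{(k+1)}$ is a unitary 2-design.

Let $A^\circ$ denote the traceless part of a matrix $A$, and define

$$
\epsilon(O)=\|O^\circ\|_{\mathrm{HS}}^2,\qquad
r_n(O)=\frac{\eta^{n-1}}{d}\mathrm{Tr}\{O\}^2,\qquad
\eta=\frac{d(D^2-1)}{D^2d^2-1}\le\frac1d. \tag{2.4}
$$

**Theorem 1.** *Assume (R1). For all $i$, $k$, $m$ and $O$,*

$$
\mathrm{Var}_{\boldsymbol\theta}[\partial_i^{(k)}C_O]\le\mathbb E_{\boldsymbol\theta}\big[(\partial_i^{(k)}C_O)^2\big]\le 8g^2D^4\,\big[\epsilon(O)+r_n(O)\big]. \tag{2.5}
$$

*Assume also (R2), and fix $m$. There are an index $k$ and a constant $c>0$, both independent of $n$ and $O$, such that*

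$$
\mathrm{Var}_{\boldsymbol\theta}[\partial_m^{(k)}C_O]\ge\frac{c}{D(D^2d^2-1)}\,\big[\epsilon(O)+r_n(O)\big]. \tag{2.6}
$$

If $\mathrm{Tr}\{O\}^2$ grows subexponentially, then $r_n(O)\le d^{-n}\mathrm{Tr}\{O\}^2$ is exponentially small. Up to this remainder, every variance is at most of order $\epsilon(O)$, and one derivative attains that order. This is Theorem 1 of [5], whose large-$n$ form is obtained there by discarding the terms proportional to $\eta^n$. Taking $O=I_d$ and $D\ge2$ in Ineq. (2.6) shows that the remainder must be kept at finite $n$.

For such observables, an exponentially small $\epsilon(O)$ therefore gives a barren plateau, while $\epsilon(O)=\Omega(1/\mathrm{poly}(n))$ excludes one.

### 2.2 Barren plateaus from random unitaries

We now take $d=2$ and $m=1$. Let $V$ be a Haar random unitary on $n$ qubits and let $|\psi_0\rangle$ be a fixed input state. The target and the model assign to the first qubit the weights

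$$
p(V,x)=\langle\psi_0|V^\dagger(|x\rangle\langle x|)_1V|\psi_0\rangle,\qquad
q(x)=\langle\psi(\boldsymbol\theta)|(|x\rangle\langle x|)_1|\psi(\boldsymbol\theta)\rangle. \tag{2.7}
$$

The linear cross-entropy benchmark (XEB), in the form analyzed in [5], is

$$
\chi=C_{O_\chi},\qquad O_\chi=\sum_{x=0}^1\big(2p(V,x)-1\big)|x\rangle\langle x|. \tag{2.8}
$$

The main result is the following no-go theorem.

**Theorem 2.** *The linear XEB cost function of a Haar random target has a barren plateau. More precisely,*

$$
\mathbb E_V\Big[\sup_{\boldsymbol\theta,i,k}|\partial_i^{(k)}\chi|^2\Big]\le\frac{4g^2D^4}{2^n+1}. \tag{2.9}
$$

*Hence, for any distribution of the parameters, any $i,k$ and any $\delta>0$,*

$$
\mathrm{Var}_{\boldsymbol\theta,V}[\partial_i^{(k)}\chi]\le\frac{4g^2D^4}{2^n+1},\qquad
\mathrm{Prob}_{\boldsymbol\theta,V}\big[|\partial_i^{(k)}\chi|\ge\delta\big]\le\frac{4g^2D^4}{\delta^2(2^n+1)}. \tag{2.10}
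$$

The reason is that $O_\chi=zZ$, where $Z$ is the Pauli matrix and the scalar $z$ has mean square $1/(2^n+1)$. Lemma 1 then gives the result. Neither (R1) nor (R2) is required, and the parameters may even depend on $V$.

Two other cost functions appear in [5]:

$$
\tilde\chi=2\sum_{x}p(V,x)q(x)-1,\qquad E=-\sum_x q(x)\ln p(V,x). \tag{2.11}
$$

The first is the customary expression for the linear XEB. It is identified with $\chi$ in [5], and differs from it by $\langle\psi|\psi\rangle-1$. The second is the cross-entropy, whose barren plateau is found numerically in [5, Observation 1]. Theorem 1 handles both.

**Corollary 1.** *Let $\boldsymbol\theta$ satisfy (R1) and be independent of $V$. Every partial derivative of $\tilde\chi$ or $E$ has second moment, and hence variance, at most $80g^2D^4\,2^{-n}$ with respect to $\boldsymbol\theta$ and $V$.*

### 2.3 Circuit architectures

The same reasoning applies to circuits. Replace the MPS by $U(\boldsymbol\theta)|\psi_0\rangle$, where $U(\boldsymbol\theta)$ is any product of fixed unitaries and rotations $e^{-\mathrm i\theta_kG_k}$. Each rotation has its own parameter, and $\|G_k\|_\infty\le g$. The state is now normalized, so $\tilde\chi=\chi$.

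**Proposition 1.** *For every such circuit,*

$$
\mathbb E_V\Big[\sup_{\boldsymbol\theta,k}|\partial_k\chi|^2\Big]\le\frac{4g^2}{2^n+1},\qquad
\mathbb E_V\Big[\sup_{\boldsymbol\theta,k}|\partial_kE|^2\Big]\le\frac{4g^2}{2^{n-1}-1}. \tag{2.12}
$$

This gives the barren plateaus conjectured in the conclusion of [5], for any depth, connectivity and initialization.

## 3 Conclusion

The no-go theorem for local cost functions follows from a norm bound on the ansatz and one second moment of the target. The general variance estimate needs, in addition, the contraction of traceless matrices along the ring. These arguments give the full scaling in $n$. We have not optimized the dependence on $D$, which the theorems of [5] leave unspecified. The explicit formulas in the appendices of [5] give finer information about it, and about the distance between the derivative and the observable.

The proof also locates the source of the plateau. The landscape of $\chi$ is that of $C_Z$ multiplied by an exponentially small number, and $C_Z$ has no barren plateau by Theorem 1. It would be interesting to know which local learning problems for scramblers keep their barren plateaus once the observable is rescaled to unit norm.

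---

The appendices prove the statements in the order in which they appear. The no-go theorem uses only appendices A and C. Appendix F records the standard identity used in appendix B. Throughout, we abbreviate $\partial_i^{(k)}$ to $\partial$ and $G_i^{(k)}$ to $G$.

## A Proof of Lemma 1

Let $W=U_n\cdots U_1$ be the unitary on $\mathbb C^D\otimes(\mathbb C^d)^{\otimes n}$ in which $U_j$ acts on the bond space and qudit $j$. Writing out the trace in Eq. (2.1) gives

$$
|\psi\rangle=\sum_{b=1}^D(\langle b|\otimes I)\,W\,\big(|b\rangle\otimes|0\rangle^{\otimes n}\big). \tag{A.1}
$$

Each summand has norm at most one, so $\|\psi\|\le D$. Differentiation inserts a single factor $-\mathrm iG$ into the product of unitaries $W$, so $\|\partial\psi\|\le gD$. Therefore

$$
|\partial C_O|=\big|2\,\mathrm{Re}\langle\psi|O_m|\partial\psi\rangle\big|\le2gD^2\|O\|_\infty. \qquad\blacksquare
$$

## B Proof of Theorem 1

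We only need a formula for the derivative when $i=m$. Since the trace in Eq. (2.1) is cyclic, we may relabel this site as $n$.

Let $P_0=I_D/\sqrt D,\ P_1,\dots,P_{D^2-1}$ be a Hilbert–Schmidt orthonormal basis of the Hermitian $D\times D$ matrices, so that $P_a$ is traceless for $a\ge1$. Define

$$
\Phi_j(Y)=\sum_sA_j^sYA_j^{s\dagger}=\mathrm{Tr}_d\{U_j(Y\otimes|0\rangle\langle0|)U_j^\dagger\},\qquad
Y_a=\Phi_{n-1}\circ\cdots\circ\Phi_1(P_a). \tag{B.1}
$$

Each $\Phi_j$ preserves traces and Hermiticity. The completeness relation $\sum_aP_aAP_a=\mathrm{Tr}\{A\}I_D$ gives $\mathrm{Tr}\{A\}\overline{\mathrm{Tr}\{B\}}=\sum_a\mathrm{Tr}\{P_aAP_aB^\dagger\}$. Applying this to the amplitudes of the ket and the bra in Eq. (2.2), we find

$$
C_O=\sum_a\mathrm{Tr}\{(P_a\otimes O)\,U_n(Y_a\otimes|0\rangle\langle0|)U_n^\dagger\}. \tag{B.2}
$$

Since $U_n=U_-U_+$ and $\partial U_n=U_-(-\mathrm iG)U_+$,

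$$
\partial C_O=\sum_a\mathrm{Tr}\{(P_a\otimes O)\,U_-X_aU_-^\dagger\},\qquad
X_a=-\mathrm i\big[G,\,U_+(Y_a\otimes|0\rangle\langle0|)U_+^\dagger\big]. \tag{B.3}
$$

Each $X_a$ is Hermitian and traceless, and $\|X_a\|_{\mathrm{HS}}\le2g\|Y_a\|_{\mathrm{HS}}$.

For a fixed traceless Hermitian $Y$, expand $\Phi_j(Y)$ in the basis $\{P_b\}_{b\ge1}$ and apply Eq. (F.1) to each coefficient:

$$
\mathbb E\|\Phi_j(Y)\|_{\mathrm{HS}}^2
=\sum_{b\ge1}\mathbb E\Big[\mathrm{Tr}\{(P_b\otimes I_d)U_j(Y\otimes|0\rangle\langle0|)U_j^\dagger\}^2\Big]
=\frac{(D^2-1)d}{D^2d^2-1}\|Y\|_{\mathrm{HS}}^2.
$$

The prefactor is $\eta$. The sites are independent, so iteration gives

$$
\mathbb E\|Y_a\|_{\mathrm{HS}}^2=\eta^{n-1}\qquad(a\ge1). \tag{B.4}
$$

### B.1 Upper bound

Let $i$ and $m$ be arbitrary, and write

$$
\partial C_O=\partial C_{O^\circ}+\frac{\mathrm{Tr}\{O\}}{d}\,\partial C_{I_d}. \tag{B.5}
$$

Lemma 1 gives $(\partial C_{O^\circ})^2\le4g^2D^4\epsilon(O)$.

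The function $C_{I_d}=\langle\psi|\psi\rangle$ does not depend on $m$, so we may compute its derivative with $m=i$ from Eq. (B.3). The term $a=0$ vanishes because $X_0$ is traceless. Each other term has absolute value at most $2g\sqrt d\,\|Y_a\|_{\mathrm{HS}}$. There are fewer than $D^2$ such terms, so the Cauchy–Schwarz inequality and Eq. (B.4) give

$$
\mathbb E\big[(\partial C_{I_d})^2\big]\le4g^2D^4d\,\eta^{n-1}.
$$

Applying $(x+y)^2\le2x^2+2y^2$ to Eq. (B.5) proves Ineq. (2.5).

### B.2 Lower bound

We first choose the derivative. Let $\Pi=I_D\otimes|0\rangle\langle0|$. Some generator at the measured site fails to commute with $\Pi$, since $\mathbb E[U_n\Pi U_n^\dagger]=I/d\ne\Pi$. Let $G$ be the first such generator, let $k$ be its index and $\theta$ its parameter, and set

$$
c=\|[G,\Pi]\|_{\mathrm{HS}}^2=2\,\mathrm{Tr}\{G(I-\Pi)G\,\Pi\}>0.
$$

Then $U_+=e^{-\mathrm i\theta G}K$, where the product $K$ of the earlier gates commutes with $\Pi$. It follows that $\mathrm{Tr}\{GU_+\Pi^\circ U_+^\dagger\}$ is constant. If $U_+$ were a 2-design, Eq. (F.1) would give this quantity a positive variance, as $G^\circ$ and $\Pi^\circ$ are nonzero. By (R2), $U_-$ is therefore a 2-design.

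We now average Eq. (B.3) over $U_-$, which is independent of the $X_a$. The traceless parts of the operators $P_a\otimes O$ are $P_0\otimes O^\circ$ for $a=0$ and $P_a\otimes O$ for $a\ge1$. They are mutually orthogonal. By Eq. (F.1), the mean and all cross terms vanish, and

$$
(D^2d^2-1)\,\mathrm{Var}[\partial C_O]=\epsilon(O)\,\mathbb E\|X_0\|_{\mathrm{HS}}^2+\mathrm{Tr}\{O^2\}\sum_{a\ge1}\mathbb E\|X_a\|_{\mathrm{HS}}^2. \tag{B.6}
$$

Put $R_a=K(Y_a\otimes|0\rangle\langle0|)K^\dagger$, so that $R_a=\Pi R_a\Pi$. Keeping only the two off-diagonal blocks of the commutator with respect to $\Pi$, we get

$$
\|X_a\|_{\mathrm{HS}}^2=\|[G,R_a]\|_{\mathrm{HS}}^2\ge2\,\mathrm{Tr}\{G(I-\Pi)G\,R_a^2\}.
$$

By (R1), we may take $U_{n-1}$ to be Haar random when computing $\mathbb E[Y_a^2]$. Replacing $U_{n-1}$ by $(u\otimes I_d)U_{n-1}$, for any unitary $u$, then preserves its law and conjugates $Y_a$ by $u$. Thus $\mathbb E[Y_a^2]$ is a multiple of $I_D$. As $K$ is independent of $Y_a$, this gives $\mathbb E[R_a^2]=\mathbb E\|Y_a\|_{\mathrm{HS}}^2\,\Pi/D$, and so

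$$
\mathbb E\|X_a\|_{\mathrm{HS}}^2\ge\frac cD\,\mathbb E\|Y_a\|_{\mathrm{HS}}^2.
$$

Substitute this into Eq. (B.6), and use Eq. (B.4) together with $\|Y_0\|_{\mathrm{HS}}\ge\mathrm{Tr}\{P_0Y_0\}=1$. The result is

$$
\mathrm{Var}[\partial C_O]\ge\frac{c}{D(D^2d^2-1)}\Big[\epsilon(O)+(D^2-1)\eta^{n-1}\mathrm{Tr}\{O^2\}\Big].
$$

Since $\mathrm{Tr}\{O^2\}\ge\mathrm{Tr}\{O\}^2/d$, and $r_n(O)=0$ when $D=1$, this proves Ineq. (2.6). $\blacksquare$

## C Proof of Theorem 2

Let $|\phi\rangle=V|\psi_0\rangle$ and $z=\langle\phi|Z_1|\phi\rangle=p(V,0)-p(V,1)$. Then $O_\chi=zZ$, and Lemma 1 gives

$$
\sup_{\boldsymbol\theta,i,k}|\partial_i^{(k)}\chi|^2\le4g^2D^4z^2. \tag{C.1}
$$

Since $|\phi\rangle$ is pure, the $4^n-1$ non-identity Pauli strings $P$ satisfy $\sum_P\langle\phi|P|\phi\rangle^2=2^n-1$. Each of them is unitarily conjugate to $Z_1$, so by Haar invariance all terms have the same mean. Hence

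$$
\mathbb E_V[z^2]=\frac{2^n-1}{4^n-1}=\frac1{2^n+1}, \tag{C.2}
$$

in agreement with the Haar integral computed in [5]. This proves Ineq. (2.9). The bounds (2.10) follow because a variance is at most a second moment, and from Markov's inequality. $\blacksquare$

## D Proof of Corollary 1

We have $\tilde\chi=C_{O_\chi+I}-1$ and $E=C_{O_E}$, where $O_E=-\sum_x\ln p(V,x)\,|x\rangle\langle x|$. By Ineq. (2.5), it suffices to show that both observables satisfy

$$
\mathbb E_V\big[\epsilon(O)+2^{-n}\mathrm{Tr}\{O\}^2\big]\le10\cdot2^{-n}. \tag{D.1}
$$

For $O=O_\chi+I$ we have $\epsilon(O)=2z^2$ and $\mathrm{Tr}\{O\}=2$, so this follows from Eq. (C.2).

For $O_E$, set $t=p(V,0)/p(V,1)$, $w=t+t^{-1}-2$ and $M=2^{n-1}\ge2$. A Haar random state is a normalized complex Gaussian vector. Thus $t$ has the law of $S_0/S_1$, where $S_0$ and $S_1$ are independent Gamma variables of shape $M$ and unit scale. These satisfy $\mathbb E[S_x]=M$ and $\mathbb E[S_x^{-1}]=1/(M-1)$, so $\mathbb E[w]=2/(M-1)$.

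The inequality $v^2\le2\cosh v-2$ says that $(\ln y)^2\le y+y^{-1}-2$ for all $y>0$. Therefore

$$
\epsilon(O_E)=\tfrac12(\ln t)^2\le\tfrac w2,\qquad \mathrm{Tr}\{O_E\}^2=\big(\ln(w+4)\big)^2\le w+4.
$$

Averaging over $V$ gives

$$
\mathbb E_V[\epsilon(O_E)]\le\frac1{2^{n-1}-1}\le4\cdot2^{-n},\qquad \mathbb E_V\big[\mathrm{Tr}\{O_E\}^2\big]\le6, \tag{D.2}
$$

which proves Ineq. (D.1). $\blacksquare$

## E Proof of Proposition 1

The circuit state satisfies $\|\psi\|=1$ and $\|\partial_k\psi\|\le g$. The identity component of $O$ only adds a constant to the cost. Hence

$$
|\partial_kC_O|^2\le4g^2\|O^\circ\|_\infty^2\le4g^2\epsilon(O).
$$

For $O_\chi$, use the first inequality and Eq. (C.2). For $O_E$, use the second and Ineq. (D.2). $\blacksquare$

## F Identities

Let $U$ be a unitary 2-design on $\mathbb C^N$, meaning that polynomials of degree at most two in $U$ and at most two in $\overline U$ have their Haar averages whenever the two degrees are equal. Let $A,B,X,Y$ be Hermitian, with $X$ and $Y$ traceless. Then

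$$
\mathbb E\,\mathrm{Tr}\{AUXU^\dagger\}=0,\qquad
\mathbb E\big[\mathrm{Tr}\{AUXU^\dagger\}\,\mathrm{Tr}\{BUYU^\dagger\}\big]=\frac{\mathrm{Tr}\{A^\circ B^\circ\}\,\mathrm{Tr}\{XY\}}{N^2-1}. \tag{F.1}
$$

We recall the derivation. The matrix $\mathbb E[UXU^\dagger]$ is traceless and commutes with every unitary, so it vanishes. The matrix $T=\mathbb E[UXU^\dagger\otimes UYU^\dagger]$ commutes with $u\otimes u$ for every unitary $u$. By Schur–Weyl duality (see [12]), it is a linear combination of the identity $\mathbb I$ and the swap $\mathbb S$. The conditions $\mathrm{Tr}\{T\}=0$ and $\mathrm{Tr}\{\mathbb ST\}=\mathrm{Tr}\{XY\}$ force

$$
T=\frac{\mathrm{Tr}\{XY\}}{N^2-1}\Big(\mathbb S-\frac{\mathbb I}N\Big).
$$

Taking the trace against $A\otimes B$ gives Eq. (F.1). $\blacksquare$
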